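Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE PRECISION NEEDED BY DETERMINISTIC METHODS OF BEST APPROXIMATION AND CONVEX MINIMIZATION

**Abstract.** A convex function on a convex body in $\mathbb R^n$, with a known bound on its oscillation, is to be minimized to accuracy $\varepsilon$ from values that carry arbitrary errors of size $\delta$. We give a deterministic method with polynomially many evaluations that tolerates $\delta=c\varepsilon/n^2$. For small $\varepsilon$, no deterministic method with $N\le e^{cn}$ evaluations tolerates $\delta=C\varepsilon\log^2N/n^2$. The threshold for randomized methods is known to be $\varepsilon/n$, up to logarithms. We prove the corresponding results for best approximation in a norm computed with relative error. We also find the deterministic thresholds, up to logarithms, for Lipschitz, smooth, and smooth strongly convex functions.

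Let $y_0,y_1,\dots,y_n$ be elements of a normed space. We wish to minimize

$$f(x)=\Big\|y_0-\sum_1^n x_ky_k\Big\|,\qquad x\in\mathbb R^n, \tag{1}$$

or more generally any convex function $f$, using only its values. Ivanov (¹) gave a deterministic method for this problem and pointed out that its nested tolerances call for a long machine word. We ask how many correct digits in the values of $f$ a general method really needs.

A *method with $N$ evaluations* chooses $N$ points one after another, learns at each the value of a function $\tilde f$, and returns a point. Of $\tilde f$ it is known only that

$$|\tilde f-f|\le\delta\quad\text{(absolute error)}\qquad\text{or}\qquad|\tilde f-f|\le\eta f\quad\text{(relative error)}. \tag{2}$$

Within these bounds the errors are arbitrary. The method knows the parameters of the class of functions, and its own arithmetic is exact. We write $f^*=\min f$, $B$ for the Euclidean unit ball, and $c,C$ for positive absolute constants.

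For randomized methods the answer is known. Belloni, Liang, Narayanan and Rakhlin (²) reach accuracy $\varepsilon$ in polynomial time with $\delta$ of order $\varepsilon/n$. After the lower bounds of Singer and Vondrák (³), Risteski and Li (⁴) showed that for 1-Lipschitz functions on a ball the threshold is, up to logarithms,

$$\delta/\varepsilon=\max\{\varepsilon/\sqrt n,\ 1/n\}. \tag{3}$$

Deterministic polynomial methods go back to Yudin and Nemirovski (⁵); see also (⁶, ⁷). As far as I know, the largest error admissible for such methods had not been determined, and no obstruction stronger than (3) was known. Admissible errors for highly smooth functions are studied in (⁸).

We show that, up to logarithms, **the deterministic threshold for $\delta/\varepsilon$ is the square of (3)**. Thus a general deterministic polynomial method needs about $2\log_2n$ binary guard digits, twice as many as a randomized one, and this many suffice. Parts 1–3 give the methods, and parts 4–5 show that they cannot be much improved.

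**1. Determination of a cut by ascent on a sphere.** We look for a local *maximum* of the function on a sphere and cut parallel to the tangent plane there. This is a variant of the pyramid construction of (⁵). The precision it needs depends on a single number $G$, attached to the trial directions.

**Lemma 1.** *Let $a_1,\dots,a_m\in B$, $G\ge2$, and*

$$P\subset-G\operatorname{conv}\{a_1,\dots,a_m\}. \tag{4}$$

*Let $F>0$ be convex on a convex set containing $P$ and a neighbourhood of $B$, and let it be known with relative error $\eta_0=1/(20G^2)$. Then $O\big(mG^2\log(2\max_BF/F(0))\big)$ evaluations in $B$ yield a unit vector $v$ such that*

$$F(x)\ge\tfrac34F(0)\qquad\text{for all }x\in P\text{ with }\langle v,x\rangle\ge\tfrac32 .$$

**Proof.** Begin with whichever of $v=\pm e_1$ has the larger value of $\tilde F$. By convexity, $\tilde F(v)\ge(1-\eta_0)F(0)$. Put $h=1/G$ and

$$v_i=\frac{v+ha_i}{|v+ha_i|}.$$

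As long as $\tilde F(v_i)>(1+\eta_0)\tilde F(v)$ for some $i$, replace $v$ by $v_i$. The values grow geometrically, which gives the stated count. At the last point, with $\theta=4\eta_0F(v)$,

$$F(0)\le\frac{1+\eta_0}{1-\eta_0}F(v)\le F(v)+\theta,\qquad F(v_i)\le F(v)+\theta\quad(i=1,\dots,m).$$

Let $g$ be a subgradient of $F$ at $v$, and put $S=\langle g,v\rangle+\theta$. The first inequality gives $S\ge0$, and the second gives $\langle g,v_i\rangle\le S$. Therefore

$$\langle g,v+ha_i\rangle\le S\,|v+ha_i|\le S\big(1+h\langle v,a_i\rangle+h^2/2\big),$$

that is, $\langle g-Sv,a_i\rangle\le\theta/h+Sh/2$. By (4), $\langle g-Sv,x\rangle\ge-G^2\theta-S/2$ for $x\in P$. Hence

$$F(x)\ge F(v)+\langle g,x-v\rangle\ge F(v)-G^2\theta+S\big(\langle v,x\rangle-\tfrac32\big).$$

Finally, $F(v)-G^2\theta=\frac45F(v)\ge\frac34F(0)$. ∎

To apply the lemma to $f$, take $\tau>0$, put

$$F=\max\{f-\tilde f(0)+2\tau,\ \tau\},$$

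and define $\tilde F$ in the same way from $\tilde f$. The relative error of $\tilde F$ is at most $\eta_0$ in each of the following cases:

$$\delta\le\eta_0\tau;\qquad\qquad f>0,\quad\tau=\tfrac18\varepsilon\tilde f(0),\quad\eta\le\tfrac19\eta_0\varepsilon,\quad\varepsilon\le1. \tag{5}$$

In the second case we have used $f\le F+\tilde f(0)\le(1+8/\varepsilon)F$. Since $\tilde F(0)=2\tau$, we have $\frac34F(0)>\tau$. The lemma therefore gives

$$f(x)>\tilde f(0)-\tau\qquad\text{for all }x\in P\text{ with }\langle v,x\rangle\ge\tfrac32 . \tag{6}$$

**2. Determination of the centre and the trial directions.** We take the centre of the largest ellipsoid in the current body, as Tarasov, Khachiyan and Erlikh did for exact subgradients (⁹). The coordinate directions would guarantee only $G=O(n^{3/2})$. The contact points of the ellipsoid give $G=O(n)$. Both parts of the next lemma are familiar consequences of John's theorem.

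**Lemma 2.** *Let $B$ be the ellipsoid of largest volume in a convex body $P$.*

*(a) There are $m\le n(n+3)/2$ contact points $a_i$ with $P\subset-n\operatorname{conv}\{a_i\}$.*

*(b) If $b+AB\subset P$, where $A$ is symmetric positive definite and $\det A\ge e^{-t}$ with $t\le1$, then $|b|+\|A-I\|\le C\sqrt t$.*

**Proof.** By John's theorem (¹⁰), there are that many contact points and weights $w_i>0$ with $\sum w_ia_i=0$ and $\sum w_ia_ia_i^{T}=I$. In particular $\sum w_i=n$. For $x\in P$,

$$x=-\sum w_i\big(1-\langle a_i,x\rangle\big)a_i .$$

The coefficients in this sum are nonnegative and add up to $n$. This proves (a).

For (b), the numbers $s_i=1-\langle a_i,b+Aa_i\rangle$ are nonnegative, and

$$0\le\sum w_is_i=n-\operatorname{tr}A\le-\log\det A\le t .$$

The eigenvalues of $A$ thus satisfy $\sum(\lambda_j-1-\log\lambda_j)\le t$, so the Frobenius norm $\|A-I\|_F$ is at most $C\sqrt t$. By the Cauchy–Schwarz inequality,

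$$|b|^2=\sum w_i\langle a_i,b\rangle\big(\langle a_i,(I-A)a_i\rangle-s_i\big)\le|b|\,\big(\|A-I\|_F+t\big).\qquad∎$$

**Theorem 1.** *Let $f$ be continuous and convex on a given convex body $Q\subset\mathbb R^n$.*

*(a) If $f\le f^*+V$, $0<\varepsilon\le V/2$ and $\delta\le c\varepsilon/n^2$, a deterministic method finds $x\in Q$ with $f(x)\le f^*+\varepsilon$ in $O(n^5\log^2(V/\varepsilon))$ evaluations.*

*(b) If $0<f\le Df^*$, $0<\varepsilon\le1$ and $\eta\le c\varepsilon/n^2$, a deterministic method finds $x\in Q$ with $f(x)\le(1+\varepsilon)f^*$ in $O(n^5\log^2(2D/\varepsilon))$ evaluations.*

**Proof.** Start from $P=Q$. Choose affine coordinates in which the largest ellipsoid in $P$ is $3B$. By Lemma 2(a), (4) holds with $G=3n$. Apply part 1, with $\tau=\varepsilon/4$ in case (a) and with $\tau$ as in (5) in case (b). Replace $P$ by $P\cap\{\langle v,x\rangle\le3/2\}$ and repeat. By Lemma 2(b), each cut multiplies the volume of the largest ellipsoid by at most $e^{-c}$.

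Let $x^*$ be a minimizer and $K=x^*+\omega(Q-x^*)$, where $\omega=\varepsilon/(4V)$ in case (a) and $\omega=\varepsilon/(4D)$ in case (b). On $K$ we have $f\le f^*+\varepsilon/4$ or $f\le(1+\varepsilon/4)f^*$, respectively. The largest ellipsoid in $K$ has $\omega^n$ times the volume of that in $Q$. Hence one of the first $Cn\log(1/\omega)$ cuts removes a point of $K$. By (6), the centre $z$ used for that cut satisfies

$$\tilde f(z)\le f^*+\varepsilon/2\qquad\text{or}\qquad(1-\varepsilon/8)\tilde f(z)\le(1+\varepsilon/4)f^* .$$

Return the centre with the least value of $\tilde f$. By (2), it has the required accuracy. Each cut costs $O(n^4\log(1/\omega))$ evaluations. ∎

**Remark 1.** If $Q$ is a cube, the number of arithmetic operations can also be made polynomial in $n$ and $\log(1/\omega)$. Indeed, each $P$ is then a polytope lying between two known concentric ellipsoids whose ratio is $O(n)$. An inscribed ellipsoid with at least $e^{-t}$ times the largest volume, where $t=cn^{-3}$, can therefore be computed in polynomially many operations (¹¹).

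Normalize this ellipsoid to $3B$. As trial directions take all outer unit normals of the facets, together with $\pm e_1,\dots,\pm e_n$. By Lemma 2,

$$\tfrac13P\subset-n\operatorname{conv}\{\text{normals}\}+Cn\sqrt t\,B,$$

and the last ball lies in $\operatorname{conv}\{\pm e_j\}$. So (4) holds with $G=3(n+1)$. Lemma 2(b) still gives the decrease in volume.

**3. Determination of the minimum in a well-conditioned problem.** Ivanov measured conditioning by the step of a grid fine enough to reveal a given decrease of $f$. We use a related quantity, the radius $r$ of a ball of nearly optimal points.

**Theorem 2.** *Let $f$ be convex on $\mathbb R^n$, with a minimizer $x^*\in B$. Suppose that $f\le f^*+\varepsilon/2$ on $x^*+rB$ and $f\le f^*+V$ on $2B$, where $0<r\le1$ and $V\ge2\varepsilon$. If $k\in\{1,\dots,n\}$ and $\delta\le c\varepsilon r^2k/n$, a deterministic method reaches accuracy $\varepsilon$ in $O(5^kn^2r^{-4}\log(V/\varepsilon))$ evaluations.*

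**Proof.** Following Kochol (¹²), divide the coordinates into $l=\lceil n/k\rceil$ blocks of size at most $k$. On the unit sphere of each block take a $\frac12$-net with at most $5^k$ points. Its convex hull contains the ball of radius $\frac12$ in that block. If $\{a_i\}$ is the union of the nets, then $B\subset-2\sqrt l\operatorname{conv}\{a_i\}$.

Put $\rho=r/3$ and start from $z=0$. Apply part 1 in the coordinates $(x-z)/\rho$ to the set $z+3B$, with $G=6\sqrt l/\rho$ and $\tau=\varepsilon/4$. Replace $z$ by the point of $B$ nearest to $z-\rho v$, and repeat.

Suppose that $\tilde f(z)\ge f^*+3\varepsilon/4$. Then (6) cannot apply to the point $x^*+rv$, so $\langle v,x^*-z\rangle<-3\rho/2$. The step therefore reduces $|z-x^*|^2$ by at least $2\rho^2$. Hence one of the first $\lceil\rho^{-2}\rceil$ centres has $\tilde f(z)<f^*+3\varepsilon/4$. Return the centre with the least value of $\tilde f$. ∎

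**4. Construction of a function that hides its minimum.** We answer every question with the value of a radial function, and then choose a direction nearly orthogonal to what was asked. This device is used in (⁴), and a similar one in (¹³). The additional step here is to tilt each tangent plane separately, after all the questions are known. This step is what squares the threshold.

For $M\ge3$ put

$$\beta=\sqrt{6\log M/n}.$$

For a uniformly random unit vector $u\in\mathbb R^n$ and a fixed $x$, the inequality $|\langle u,x\rangle|>\beta|x|$ has probability at most $2e^{-n\beta^2/2}=2M^{-3}$. Consequently, for any $M^2$ given vectors $x$, some unit vector $u$ satisfies

$$|\langle u,x\rangle|\le\beta|x|\quad\text{for all of them}. \tag{7}$$

Let $H(x)=|x|^2/2$ for $|x|\le3$, and $H(x)=3|x|-9/2$ otherwise.

**Lemma 3.** *Let $Z\subset\mathbb R^n$ have at most $M$ points, and let $4\le R\le1/(4\beta)$. There is a convex 3-Lipschitz function $f$ with 8-Lipschitz gradient such that*

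$$H\le f\le H+\beta^2/R^2\quad\text{on }Z,$$

*while $\min f=-1/8$ is attained at a point of norm $R$.*

**Proof.** Choose $u$ by (7) for the points of $Z$ and their differences. For $z\in Z$ put

$$s_z=|\nabla H(z)|,\qquad t_z=R^{-1}\min\{1,(2-s_z)_+\},$$

$$g_z=\nabla H(z)-t_zu,\qquad\ell_z(x)=H(z)+\langle g_z,x-z\rangle .$$

As in smooth convex interpolation (¹⁴), define

$$f_0=\max\Big\{-\tfrac18,\ \max_{z\in Z}\big(\ell_z+\tfrac1{16}|g_z|^2\big)\Big\},\qquad f(x)=\min_p\big\{f_0(p)+4|x-p|^2\big\}.$$

The function $f$ is a Moreau envelope, so it is convex with 8-Lipschitz gradient. It is 3-Lipschitz because $|g_z|\le3$. Moreover, $f\ge-1/8$ and $f\ge\ell_z$. In particular, $f\ge H$ on $Z$.

For the upper estimate at $z'\in Z$, take $p=z'-g_{z'}/8$. This gives

$$f(z')\le\max\Big\{\tfrac1{16}|g_{z'}|^2-\tfrac18,\ \max_{z\in Z}\big(\ell_z(z')+\tfrac1{16}|g_z-g_{z'}|^2\big)\Big\}. \tag{8}$$

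The first entry is at most $s_{z'}^2/8\le H(z')$. For the others, put $d=|z'-z|$ and

$$E=H(z')-H(z)-\langle\nabla H(z),z'-z\rangle .$$

Since $H$ is convex with 1-Lipschitz gradient,

$$|g_z-g_{z'}|^2\le4|\nabla H(z)-\nabla H(z')|^2\le8E .$$

The entry with index $z$ in (8) is therefore at most $H(z')+t_z\beta d-E/2$. If $t_z=0$, this is at most $H(z')$. If $t_z>0$, then $|z|<2$ and $H$ is quadratic on $z+B$. By convexity $E\ge\frac12\min\{d^2,d\}$, and so

$$t_z\beta d-E/2\le\beta d/R-\tfrac14\min\{d^2,d\}\le\beta^2/R^2 .$$

It remains to evaluate $f$ at $Ru$. We have $H(z)-\langle\nabla H(z),z\rangle=-s_z^2/2$. Since $\nabla H(z)$ is a multiple of $z$, (7) gives $R\langle\nabla H(z),u\rangle\le s_z/4$. Thus

$$\ell_z(Ru)+\tfrac1{16}|g_z|^2\le\tfrac14s_z-\tfrac38s_z^2-t_z\big(R-2-\tfrac18t_z\big)\le\tfrac14s_z-\tfrac38s_z^2-\tfrac14Rt_z .$$

For $s_z\ge1$ this is at most $-1/8$. For $s_z<1$ it is at most $\frac1{24}-\frac14<-\frac18$. Hence $f(Ru)\le f_0(Ru)=-1/8$. ∎

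Consider the following classes of convex functions on $\mathbb R^n$ that have a minimizer in $B$. To each we attach a number $r$.

| Class | Conditions | $r$ |
|---|---|---|
| $\mathcal L$ | $f$ is 1-Lipschitz | $\varepsilon$ |
| $\mathcal S_\kappa$, $\kappa\le\infty$ | $\nabla f$ is 1-Lipschitz, $f$ is $\kappa^{-1}$-strongly convex | $\max\{\varepsilon^{1/2},\kappa^{-1/2}\}$ |

Let $\delta_N$ be the supremum of the absolute errors at which some deterministic method with $N$ evaluations reaches accuracy $\varepsilon$ on the whole class.

**Theorem 3.** *For each of these classes, if $r\le c$ and $(n/\varepsilon)^C\le N\le e^{cn}$, then*

$$c\max\Big\{\frac{r^2\log N}{n},\ \frac1{n^2}\Big\}\le\frac{\delta_N}{\varepsilon}\le C\max\Big\{\frac{r^2\log N}{n},\ \frac{\log^2N}{n^2}\Big\}. \tag{9}$$

*The right inequality holds for all $2\le N\le e^{cn}$.*

**Proof.** We begin with the left inequality. The term $1/n^2$ comes from Theorem 1 with $Q=B$. The other term comes from Theorem 2 with $k=\lfloor\frac14\log N\rfloor$. That theorem applies with radius $\varepsilon/2$ in $\mathcal L$ and with radius $\sqrt\varepsilon$ in $\mathcal S_\kappa$.

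When $\kappa^{-1}>\varepsilon$, we apply it repeatedly. Suppose that $x^*$ is known to lie in a ball of radius $L$. Rescale this ball to $B$ and ask for accuracy $L^2/(8\kappa)$; Theorem 2 applies with radius $(8\kappa)^{-1/2}$. By strong convexity, the answer is within $L/2$ of $x^*$. Start with $L=1$ and stop after the first stage with $L^2/(8\kappa)\le\varepsilon$. There are $O(\log(1/\varepsilon))$ stages, and none asks for accuracy finer than $\varepsilon/8$.

For the right inequality take $M=N+1$ and

$$R=\min\{1/(48r),\ 1/(4\beta)\}.$$

Our hypotheses give $R\ge4$. In the class $\mathcal L$, run the method with the answers $16\varepsilon H(Rx)$. Let $Z$ consist of the points $Rx$, where $x$ is a queried point or the returned point, and take $f$ from Lemma 3.

The function $16\varepsilon f(Rx)$ belongs to $\mathcal L$. It differs from the answers given by at most $16\varepsilon\beta^2/R^2$, which is of the order required in (9). Define the inexact function by these answers at the queried points, and let it be exact elsewhere. The method then repeats the same run. It returns a point with a nonnegative value, although the minimum is $-2\varepsilon$.

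In the class $\mathcal S_\kappa$, first add $|x|^2/(16R^2)$ to both $H$ and $f$. The new minimum is at most $-1/16$ and is attained in $RB$. Now use the scaling $32\varepsilon f(x/\sigma)$ with $\sigma^2=288\varepsilon$. The gradient becomes 1-Lipschitz, the modulus of strong convexity is $1/(72R^2)\ge\kappa^{-1}$, and $\sigma R\le1$. The same argument applies, with error $32\varepsilon\beta^2/R^2$. ∎

Thus (9) is exact up to an absolute constant when $r^2\ge\log N/n$, and up to a factor $O(\log^2N)$ otherwise. For $\mathcal L$ it gives the square of (3), up to logarithms. Taking $\varepsilon\le n^{-1/2}$, we see that the exponent 2 in Theorem 1(a) cannot be lowered.

For $\mathcal S_\kappa$, the level $\varepsilon r^2/n$ is what the usual error estimate for finite differences provides (¹⁵). By (9), no deterministic polynomial method does substantially better when $r^2\ge1/n$. For smaller $r$, Theorem 1 removes the dependence of the admissible error on conditioning.

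**Remark 2.** If a method uses at most $s$ random bits, we may put the points of all its $2^s$ runs into $Z$. One function then defeats every run. Hence, in the class $\mathcal L$ with $\varepsilon\le n^{-1/2}$ and $n$ large, any method that tolerates $\delta$ of order $\varepsilon/n$ must have $s+\log N=\Omega(\sqrt n)$. At this error level the randomized method of (²) is polynomial, while every deterministic method needs $e^{\Omega(\sqrt n)}$ evaluations.

**5. Best approximation with relative error.** We return to (1). The difficulty already occurs in discrete Chebyshev approximation. Write points of $\mathbb R^{n+1}$ as $x=(x_0,x')$.

**Lemma 4.** *Let $Z\subset\mathbb R^{n+1}\setminus\{0\}$ have at most $M$ points, let $\beta\le1/16$, and let $0<\gamma\le1$. There are a point $w=(1,w')$ with $|w'|\le\sqrt n$ and a seminorm $p$, equal to the largest modulus of at most $M+1$ linear forms, such that*

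$$p(w)=1-\gamma,\qquad(1-\gamma)|x_0|\le p(x)\le2|x|,$$

$$|z|\le p(z)\le(1+2\gamma\beta^4)|z|\quad(z\in Z).$$

**Proof.** Let $v,\bar v$ range over the vectors $z/|z|$, $z\in Z$. Choose $u$ by (7) for the last $n$ coordinates of all the vectors $v$ and $\bar v-\langle v,\bar v\rangle v$. Put

$$R=\sqrt\gamma/\beta,\qquad w=(1,Ru),\qquad U=(0,u),\qquad q_v(x)=R^{-1}\big\langle U,\ x-\langle v,x\rangle v\big\rangle .$$

Then

$$|\langle v,w\rangle|\le1-\tfrac12|v'|^2+\sqrt\gamma\,|v'|\le1+\gamma/2. \tag{10}$$

We define $g_v(x)=\langle v,x\rangle-t_vq_v(x)$, choosing $t_v$ so that $|g_v(w)|\le1-\gamma$. If $|\langle v,w\rangle|\le1-\gamma$, take $t_v=0$. Otherwise (10) gives $|v'|\le3\sqrt\gamma$, and hence

$$q_v(w)=1-\langle v,w\rangle\langle U,v\rangle/R\ge1-\tfrac92\beta^2\ge\tfrac34 .$$

So a suitable $t_v$ exists with $|t_v|\le2\gamma$.

We have $g_v(v)=1$, and the norm of $g_v$ is at most $1+2\gamma/R\le2$. If $\varphi$ is the angle between $v$ and $\bar v$, then (7) gives

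$$|g_v(\bar v)|\le|\cos\varphi|+2\sqrt\gamma\,\beta^2|\sin\varphi|\le\sqrt{1+4\gamma\beta^4}\le1+2\gamma\beta^4 .$$

Take $p(x)=\max\{(1-\gamma)|x_0|,\ \max_v|g_v(x)|\}$. ∎

**Theorem 4.** *Let $2\le N\le e^{cn}$, $0<\gamma\le1$ and $\eta\ge C\gamma\log^2N/n^2$. For every deterministic method with $N$ evaluations there are a function*

$$f(x)=\max_{1\le j\le N+2}\Big|b_j-\sum_{k=1}^na_{jk}x_k\Big|\le2\sqrt{1+|x|^2}$$

*and values $\tilde f$ with relative error $\eta$ for which the method returns a point with $f\ge1$, although $f^*=1-\gamma$ is attained in $\sqrt n\,B$.*

**Proof.** Run the method with the answers $\sqrt{1+|x|^2}$. Apply Lemma 4 to the points $(1,x)$, where $x$ is a queried point or the returned point. Put $f(x)=p(1,x)$. The answers given have relative error at most $2\gamma\beta^4\le\eta$, and the returned point has $f\ge1$. ∎

For $\gamma<1$ these functions satisfy the hypotheses of Theorem 1(b) on the cube $[-\sqrt n,\sqrt n]^n$, with $D=3n/(1-\gamma)$. The choice $\gamma=\varepsilon\le1/2$ shows that the condition on $\eta$ there is sharp up to a factor $O(\log^2N)$.

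The choice $\gamma=1-2^{-n}$ shows how abrupt the transition is. For problems with $\log D=O(n)$, values with $2\log_2n+C$ correct binary digits give a best approximation within a factor 2 in polynomially many operations. With $2\log_2n-2\log_2\log N-C$ correct digits, no deterministic method with $N$ evaluations guarantees any factor below $2^n$.

We also obtain the precision needed in the Yudin–Nemirovski reduction of optimization to membership (⁶).

**Theorem 5.** *Let $K\subset\mathbb R^{n+1}$ be a convex body with $\frac12B\subset K\subset LB$, $L\ge1$, given by a membership test that may err only on $(1+\eta)K\setminus(1-\eta)K$. Let $0<\varepsilon\le1/2$. We seek $x\in K$ with $(1+\varepsilon)x_0\ge\max_{z\in K}z_0$.*

*If $\eta\le c\varepsilon/n^2$, a deterministic method finds such a point with a number of tests polynomial in $n$ and $\log(L/\varepsilon)$. If $L\ge4\sqrt n$, $2\le N\le e^{cn}$ and $\eta\ge C\varepsilon\log^2N/n^2$, no deterministic method with $N$ tests does so for every $K$.*

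**Proof.** For the first assertion we may take $\eta=c\varepsilon/n^2$. Bisection along rays gives the gauge of $K$ with relative error $O(\eta)$. On the hyperplane $x_0=1$ the minimum of the gauge is $1/\max_Kz_0$, and it is attained in the cube $x'\in[-2L,2L]^n$. Apply Theorem 1(b) on this cube, with accuracy $\varepsilon/2$ and $D=O(L^2\sqrt n)$. Divide the resulting point by the upper estimate of its gauge.

For the second assertion, answer as if $K=B$. Apply Lemma 4 with $\gamma=\varepsilon$ to the nonzero points that are tested or returned, and put $K=\{p\le1\}\cap LB$. All the answers are admissible for this body. If the returned point belongs to $K$, then $x_0\le1$. But $w/(1-\varepsilon)\in K$, and $1/(1-\varepsilon)>1+\varepsilon$. ∎

One gap remains. For ill-conditioned problems I have not determined whether the factor $\log^2N$ in (9) and in Theorems 4 and 5 can be attained by a method.
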